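# Lossless Shape Representation using Unlabeled Distances: the Case of Arbitrary Distributions without Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boutin and Kemper proved that a generic set of $n\ge d+2$ points in $\mathbb R^d$ is determined, up to a rigid motion, by its unlabeled pairwise distances. Their theorem says nothing about points sampled from a curve, a surface or a fractal. We prove that for *every* probability distribution without atoms on $\mathbb R^d$, a sample of $n$ independent points is determined by its exact unlabeled distances with probability $1-O(n^{-1/2})$, where the constant depends on the distribution. This rate is the best possible when $d\ge3$, and the statement fails if atoms are allowed. In the plane, the probability is one as soon as $n\ge 6$. For bounded densities on compact subanalytic shapes, we also prove stability under errors of inverse polynomial size, and we reconstruct the sample from its exact distances in polynomially many operations.

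## I. INTRODUCTION

A common way to compare two objects is to pick random points on their contours or surfaces and record the distances between them [1]. This requires neither alignment nor labels. One would like to know whether any information is lost in the process.

Boutin, Lee and Comer [2] studied the distribution of the distance between two independent points. They proved that it determines a generic equally weighted planar mixture of spherical Gaussians with a given variance. Other weights and dimensions are treated in [3]. This cannot hold for all shapes, since there are non-congruent closed curves with the same distribution of distances [4].

The unordered list of all the distances within one sample contains more information. By a theorem of Boutin and Kemper [5], it almost surely determines the sample when the points have a density in $\mathbb R^d$. However, points on a contour or a surface have no such density, and they may all lie in the exceptional set of that theorem.

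In the following, we show that the only hypothesis needed for large samples is the absence of atoms. The shape may be disconnected, singular or fractal, and nothing about it has to be known in advance. In particular, two shapes with the same distribution of distances are still told apart by the distances within a large sample.

## II. THE GENERIC CASE

Let $P=(p_1,\dots,p_n)$ be a point-set in $\mathbb R^d$ and write $\Delta_{ab}=\|p_a-p_b\|^2$. As in [2], the multiset $\{\Delta_{ab}\}_{a<b}$ is called the *bag of distances* of $P$. We say that $P$ is *reconstructible* if every point-set $Q$ in $\mathbb R^d$ with the same bag is obtained from $P$ by a relabeling and a rigid motion, reflections included. Nothing is assumed about $Q$. The reconstructible point-sets form a semialgebraic set, which is therefore measurable.

Some point-sets are not reconstructible. The standard example [5] is the pair
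$$(0,0),(4,0),(3,1),(3,-1)\qquad\text{and}\qquad(0,0),(4,0),(1,-1),(3,-1).$$
Such examples are confined to a hypersurface.

**Theorem 1:** [5], [6] For $n\ge d+2$, there is a nonzero polynomial $f$ in $dn$ variables such that every $P$ with $f(P)\neq0$ is reconstructible.

Gortler, Theran and Thurston [7] extended this result to incomplete bags, again for generic points of $\mathbb R^d$. Edidin and Suresh [8] recently treated generic sets of more than $d$ points on the unit sphere. We know of no earlier result for general curves or surfaces. The difficulty is real: in Section IV we give $n$ curves in $\mathbb R^3$, for arbitrarily large $n$, such that almost every choice of one point on each curve fails to be reconstructible.

## III. GENERALIZATION TO ARBITRARY SHAPES

We model a shape by a Borel probability measure $\mu$ on $\mathbb R^d$. It has *no atoms* if every single point has measure zero. Our main result is the following.

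**Theorem 2:** Let $\mu$ have no atoms, and let $p_1,\dots,p_n$ be drawn independently from $\mu$. There is a constant $C$, depending only on $\mu$, such that
$$\Pr(P\text{ is not reconstructible})\le \frac{C}{\sqrt n}.$$

The empirical measure of the sample converges to $\mu$. So any point-set which realizes the observed bag is a consistent estimate of $\mu$ up to a rigid motion. Also, $\mu$ can be viewed as a measure on $\mathbb R^D$ for any fixed $D>d$, so competing point-sets in $\mathbb R^D$ are excluded as well.

In two situations, failure has probability zero. Here each point may have its own distribution, as in the noisy landmark model of [2].

**Theorem 3:** Let $p_1,\dots,p_n\in\mathbb R^d$ be independent, and not necessarily identically distributed. Then $P$ is almost surely reconstructible in each of the following cases.

(a) $d=2$, $n\ge6$, and none of the distributions has an atom.

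(b) $n\ge16(d+1)^4$, and each distribution gives measure zero to every hyperplane.

We have not settled $n=4,5$ in (a). The bound in (b) is not optimized, and it is weaker than the bounds of [5] and [8] for the distributions which they cover.

It is pointed out in [2] that close bags need not come from close shapes. For piecewise analytic shapes, this difficulty disappears with high probability once $O(\log n)$ digits of each distance are known. The next theorem applies, for example, to polygons, polyhedral surfaces, spline surfaces and compact analytic submanifolds.

**Theorem 4:** Let $\mu$ have a bounded density with respect to $k$-dimensional volume on a compact subanalytic set $X\subset\mathbb R^d$ of dimension $k\ge1$. There are a constant $\kappa$ and an algorithm, both depending on $\mu$, such that a sample $P$ of $n$ independent points has the following properties with probability $1-O(n^{-1/2})$.

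(a) Let $\delta\le n^{-\kappa}$, and let $Q$ be any set of $n$ points in $\mathbb R^d$ whose sorted bag differs from that of $P$ by at most $\delta$ in each entry. Then $Q$ can be relabeled so that $\big|\,\|q_a-q_b\|^2-\Delta_{ab}\big|\le\delta$ for all $a,b$.

(b) The algorithm computes $P$, up to relabeling and rigid motion, from its exact bag. It uses $n^{O(1)}$ exact arithmetic operations, square roots and comparisons.

The proofs are given in the last two sections.

## IV. EXAMPLES

We first show that the rate in Theorem 2 cannot be improved when $d\ge3$. Consider two wheels and an axle in $\mathbb R^3\subset\mathbb R^d$. The wheels are the circles $x^2+y^2=1$, $z=\pm1$, and the axle is the segment joining their centers. Give each of the three parts mass $1/3$, spread uniformly.

By the local limit theorem, for large $n$, there is probability at least $c/\sqrt n$ that the wheels receive equally many points and that each part receives at least six. On this event, form $Q$ by reflecting the axle points in the plane $z=0$ and leaving the wheel points in place. This exchanges the distances from an axle point to the two wheels, so the bag is unchanged.

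Suppose that a rigid motion maps $P$ onto $Q$. It preserves the $z$-axis, since any other line contains at most five points of $Q$. It therefore permutes the wheel points, and acts on the axis by $z\mapsto\pm z$. With the plus sign, the axle points are symmetric about the origin. With the minus sign, the samples on the two wheels are congruent. Both events have probability zero. Hence $P$ fails to be reconstructible with probability at least $c/\sqrt n$.

Next, we show that atoms cannot be allowed, even in the plane. Let $\mu$ be uniform on a $K\times K$ grid. The number $s$ of distinct distances in the grid, including zero, is $o(K^2)$ [9]. Fix $K$ such that $2s<(K^2-1)/2$. There are at most $n^{2s}$ possible bags. Each vector of multiplicities of the grid points has probability $O(n^{-(K^2-1)/2})$, and a congruence class contains at most $(K^2)!$ such vectors. Thus the probability that $P$ is reconstructible is $O(n^{2s-(K^2-1)/2})$, which tends to zero.

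## V. PROOF OF THEOREM 2

We will move one point of $P$ infinitesimally along the shape and examine the response of a point-set $Q$ with the same bag. This shows that $Q$ is obtained by cutting $P$ into boundedly many pieces and moving each piece rigidly. A wrong assembly of the pieces then forces a coincidence among the numbers of points on different parts of the shape, as happened with the two wheels.

The use of transcendence and infinitesimal motions is standard in rigidity theory (see, e.g., [7]). We refer to [10] for the basic facts on real algebraic sets.

**Claim 1:** A probability measure $\mu$ without atoms is a countable mixture $\sum_\alpha w_\alpha\mu_\alpha$ with $w_\alpha>0$, where each $\mu_\alpha$ is carried by an irreducible real algebraic set $V_\alpha$ of positive dimension and vanishes on every proper algebraic subset of $V_\alpha$.

*Proof:* Put $\nu_1=\mu$. Suppose that $\nu_k$ vanishes on all algebraic sets of dimension less than $k$. Two distinct irreducible sets of dimension $k$ meet in such a set, so only countably many of them have positive $\nu_k$-measure. Split off the restrictions of $\nu_k$ to these sets and call the remainder $\nu_{k+1}$. It vanishes on all algebraic sets of dimension at most $k$. Finally, $\nu_{d+1}=0$. ■

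**Claim 2:** Let $V$ be an irreducible real algebraic set of positive dimension, and let $\vec V$ be the vector space parallel to its affine hull. There is a polynomial vector field $v$ whose values on $V$ span $\vec V$, and such that $v\cdot\nabla f$ vanishes on $V$ whenever the polynomial $f$ does.

*Proof:* Fields with the second property correspond to $\mathbb R$-derivations $\theta$ of the coordinate ring $\mathbb R[V]$, through $v_j=\theta x_j$. We need $\theta\ell\ne0$ for every linear form $\ell$ which is not constant on $V$. Choose $\theta$ so that the map $\ell\mapsto\theta\ell$ on linear forms has maximal rank.

Suppose that $\theta\ell=0$ and $\ell$ is not constant on $V$. By irreducibility, $\ell$ takes infinitely many values on $V$, so it is transcendental over $\mathbb R$. Hence some $\mathbb R$-derivation $\theta'$ of the fraction field has $\theta'\ell\neq0$. Multiply $\theta'$ by a suitable element of the infinite-dimensional domain $\mathbb R[V]$. We can then assume that $\theta'$ preserves $\mathbb R[V]$ and that $\theta'\ell$ is not in the span of the $\theta x_j$. For small $t\neq0$, the derivation $\theta+t\theta'$ has larger rank, a contradiction. ■

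Fix such a field $v_\alpha$ for each $V_\alpha$, and a countable field $F\subset\mathbb R$ containing all their coefficients. We generate $p_a$ by first drawing its *type* $\alpha(a)$ with probabilities $w_\alpha$, and then drawing a point from $\mu_{\alpha(a)}$. For $B\subset[n]=\{1,\dots,n\}$, let $F_B$ be the field of real numbers which are algebraic over $F$ and the coordinates of the points $p_b$, $b\in B$.

Condition on the types. By Claim 1 and Fubini's theorem, a polynomial which is not identically zero on a product of the sets $V_{\alpha(a)}$ is almost surely nonzero at the corresponding sample points. The elements of $F_B$ are the values of countably many semialgebraic functions of $(p_b)_{b\in B}$. So the following holds almost surely, and we assume it from now on.

> **(G)** For every $B\subset[n]$, a polynomial with coefficients in $F_B$ which vanishes at $(p_a)_{a\notin B}$ vanishes on all of $\prod_{a\notin B}V_{\alpha(a)}$.

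In particular, the points are distinct and the vectors $u_a=v_{\alpha(a)}(p_a)$ are nonzero. For a polynomial $f$ over $F$, define
$$\partial_a\big(f(P)\big)=u_a\cdot(\nabla_{a}f)(P),$$
where $\nabla_a$ is the gradient in the $a$th point. This is well defined by (G) and Claim 2. It extends uniquely to a derivation of the algebraic extension $F_{[n]}$.

We have $\partial_ap_a=u_a$, and $\partial_a$ vanishes on $F_B$ whenever $a\notin B$. In particular, $\partial_au_b=0$ for $b\ne a$. So the commutator of $\partial_a$ and $\partial_b$ vanishes on $F$ and on all the coordinates of $P$, and is therefore zero. For $a\neq b$, we get
$$\partial_a\partial_b\Delta_{ab}=-2\,u_a\cdot u_b,\qquad \partial_a\partial_b\Delta_{a'b'}=0\quad\text{if }\{a',b'\}\neq\{a,b\}.\tag{1}$$

We now group the types into finitely many *classes*. Partition the unit sphere into finitely many sets, in each of which any two vectors have a positive inner product. Choose a unit vector in each $\vec V_\alpha$, and put two types in the same class when their vectors lie in the same set. Discard the empty classes.

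Let $i(a)$ be the class of $\alpha(a)$, and let $C_i=\{a:i(a)=i\}$. Let $E_i$ be the affine hull of the union of the $V_\alpha$ of class $i$. If $\alpha$ and $\beta$ are in the same class, then $v_\alpha(x)\cdot v_\beta(y)$ is not identically zero on $V_\alpha\times V_\beta$, by Claim 2. Thus (G) and (1) give
$$u_a\cdot u_b\ne0\quad\text{and}\quad\partial_a\Delta_{ab}\neq0\qquad\text{for distinct }a,b\in C_i.\tag{2}$$

Set $L=4(d+2)$ and $R=4d(d+1)\sqrt n$.

**Claim 3:** There is an $\varepsilon>0$ such that the following holds outside an event of exponentially small probability. For each class $i$, a polynomial of degree at most $L$ which vanishes at $p_b$ for all but fewer than $\varepsilon n$ indices $b\in C_i$ vanishes on every $V_\alpha$ of class $i$. In particular, $|C_i|\geq\varepsilon n$.

*Proof:* Consider the restrictions of the polynomials of degree at most $L$ to the union of the $V_\alpha$ of class $i$. Let $r$ be the dimension of this space. By Claim 1, each nonzero element is nonzero with positive probability at a random point of class $i$. By induction, with positive probability, $r$ independent sample points all have class $i$ and give linearly independent evaluation functionals on this space.

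Cut the sample into $\lfloor n/r\rfloor$ blocks of size $r$. By Hoeffding's inequality, at least $\varepsilon n$ blocks have this property, except with exponentially small probability. A polynomial as in the claim vanishes on one of these blocks, so its restriction is zero. The last statement follows by considering the constant polynomial $1$. ■

Assume that the event of Claim 3 holds and that $n$ is large in terms of $\mu$. Let $Q$ be any point-set with the same bag as $P$. Fix a permutation $\pi$ of the pairs such that
$$\|q_k-q_l\|^2=\Delta_{ab}\qquad\text{whenever }\{k,l\}=\pi\{a,b\}.$$

Choose at most $d+1$ points of $Q$ forming a basis of its affine hull. By the Gram–Schmidt process, we can move $Q$ so that the coordinates of these points are algebraic over their mutual squared distances. Every other point of $Q$ is found from its squared distances to the basis by solving a linear system. Each distance involves just two points of $P$. Hence there are sets $B_0,B_1,\dots,B_n\subset[n]$ with
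$$q_k\in (F_{B_0\cup B_k})^d,\qquad |B_0|\le d(d+1),\qquad |B_k|\le 2d+2\quad(1\le k\le n).\tag{3}$$
In particular, the derivations can be applied to $Q$. Let $K(a)=\{k:\partial_aq_k\neq0\}$.

**Claim 4:** The set $K(a)$ has exactly one element for all but at most $R$ indices $a$, where the indices in $B_0$ are counted among the exceptions.

*Proof:* If $K(a)$ is empty, then $\partial_a$ kills all the distances. By (1), $u_a$ is then orthogonal to every other $u_b$. This happens for at most $d$ indices.

Let $A$ be the set of $a\notin B_0$ with $|K(a)|\ge2$. Join two indices $a,b\in A$ by an edge if $K(a)$ and $K(b)$ intersect. In that case $a$ and $b$ lie in a common $B_k$, by (3). So this graph has at most $n\binom{2d+2}{2}$ edges.

Suppose that $a,b\in A$ are distinct and not joined, and take $k\in K(a)$, $l\in K(b)$. We have $\partial_bq_k=\partial_aq_l=0$ and the derivations commute, so
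$$\partial_a\partial_b\|q_k-q_l\|^2=-2\,\partial_aq_k\cdot\partial_bq_l .$$
By (1), this is nonzero for at most one choice of $(k,l)$.

For each $a\in A$, choose distinct $k,k'\in K(a)$ and form the nonzero tensor
$$z_a=\partial_aq_k\otimes\partial_aq_{k'}\in\mathbb R^{d^2}.$$
If $a$ and $b$ are not joined, then $z_a\cdot z_b$ is the product of two of the inner products above, for different choices of $(k,l)$. It is therefore zero. So an independent set in our graph has at most $d^2$ vertices.

By Turán's theorem, a graph with $|A|$ vertices and $e$ edges has an independent set of size at least $|A|^2/(|A|+2e)$. Hence
$$|A|^2\le d^2n\big(1+(2d+2)(2d+1)\big)\le d^2(2d+2)^2n .$$
The total number of exceptions is at most $d(d+1)+d+2d(d+1)\sqrt n\le R$. ■

Let $S_i$ be the set of $a\in C_i\setminus B_0$ with $|K(a)|=1$, and write $K(a)=\{\tau(a)\}$ for these indices.

**Claim 5:** For each class $i$, there is a rigid motion $g_i$ such that $g_ip_a$ is a point of $Q$ for every $a\in C_i$. For $a\in S_i$, this point is $q_{\tau(a)}$.

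*Proof:* By (2),
$$\tau(a)\in\pi\{a,b\}\qquad\text{for }a\in S_i,\ b\in C_i\setminus\{a\}.\tag{4}$$
Suppose that $\tau(a)=\tau(a')$ for distinct $a,a'\in S_i$. By (3), the fibers of $\tau$ have at most $2d+2$ elements. Since $|S_i|>2d+2$, some $b\in S_i$ has $\tau(b)\neq\tau(a)$. Then (4) gives $\pi\{a,b\}=\pi\{a',b\}$, which is impossible.

So $\tau$ is injective on $S_i$, and $\pi\{a,b\}=\{\tau(a),\tau(b)\}$ for distinct $a,b\in S_i$. The map $p_a\mapsto q_{\tau(a)}$, $a\in S_i$, thus preserves distances. Extend it to a rigid motion $g_i$.

Now fix any $a\in C_i$. Choose a maximal family $b_1,\dots,b_m\in C_i\setminus\{a\}$ for which the pairs $\pi\{a,b_j\}$ are disjoint. Let $W$ be the union of these pairs. Consider the matrix $D=(\|q_k-q_l\|^2)_{k,l}$ and the derivation $\partial=\sum_j\partial_{b_j}$. By (1) and (2), the nonzero entries of $\partial_a\partial D$ are exactly those indexed by these $m$ disjoint pairs. So this matrix has rank $2m$.

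On the other hand, expanding the squares gives $D=YZ^T$, where $Y$ and $Z$ are $n\times(d+2)$ matrices over $F_{[n]}$. By the product rule, $\partial_a\partial D$ is a sum of four matrices of rank at most $d+2$. Therefore $|W|=2m\le L$.

By maximality, $W$ meets $\pi\{a,b\}$ for every $b\in C_i\setminus\{a\}$. If, in addition, $b\in S_i$ and $\tau(b)\notin W$, then (4) shows that $\pi\{a,b\}=\{k,\tau(b)\}$ for some $k\in W$. So the polynomial
$$f(x)=\prod_{k\in W}\Big(\|q_k-g_ix\|^2-\|p_a-x\|^2\Big)\tag{5}$$
vanishes at $p_b$ for all but at most $R+L+1$ indices $b\in C_i$.

Each factor of $f$ is affine in $x$, so $f$ has degree at most $L$. By Claim 3,
$$0=f(p_a)=\prod_{k\in W}\|q_k-g_ip_a\|^2 .$$
Thus $g_ip_a$ is a point of $Q$. ■

**Claim 6:** The $n$ points $g_{i(a)}p_a$ are distinct. They therefore make up all of $Q$.

*Proof:* Suppose that $g_ip_a=g_jp_b$ with $a\in C_i$, $b\in C_j$ and $i\ne j$. At most $n-1$ squared distances of $Q$ have a nonzero derivative under $\partial_a$. By averaging, there is an $s\in S_i\setminus\{a\}$ such that
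$$\partial_a\|q_{\tau(s)}-q_{\tau(t)}\|^2=0$$
for all but at most $2n/(|S_i|-1)=O(1)$ indices $t\in S_j$.

By Claim 3, the points $p_t$ with $t\in S_j$ satisfying this equation affinely span $E_j$. Write $p_b=\sum_tc_tp_t$ in terms of these points, with $\sum_tc_t=1$ and $c_t\in F_{C_j}$. Then
$$\Delta_{sa}=\|g_ip_s-g_jp_b\|^2=\sum_tc_t\Big(\|q_{\tau(s)}-q_{\tau(t)}\|^2-\Delta_{bt}\Big).$$
Since $a\notin C_j$, the derivation $\partial_a$ kills the right-hand side. This contradicts (2). ■

Relabel $Q$ so that $q_a=g_{i(a)}p_a$, and adjust $\pi$ accordingly. The relative position of the pieces is described by the functions
$$H_{ij}(x,y)=\|g_ix-g_jy\|^2-\|x-y\|^2,\qquad (x,y)\in E_i\times E_j .$$
These are affine in each variable and satisfy $H_{ij}(x,y)=H_{ji}(y,x)$ and $H_{ii}=0$. If the family $H=(H_{ij})$ is zero, then $Q$ is congruent to $P$.

**Claim 7:** There is a finite set $\mathcal H$ of such families, depending only on $\mu$, with the following property. Outside an event of exponentially small probability, every $Q$ with the same bag as $P$ has $H\in\mathcal H$.

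*Proof:* Fix a finite set $\mathcal T$ of types such that, for each $i$, the sets $V_\alpha$ with $\alpha\in\mathcal T$ of class $i$ affinely span $E_i$. Let $w=\min_{\alpha\in\mathcal T}w_\alpha$. Fix a finite set $\mathcal T'$ of types whose complement has total weight less than $w^2/16$. Except with exponentially small probability, each type in $\mathcal T$ occurs at least $wn/2$ times, and at most $w^2n/8$ points have a type outside $\mathcal T'$.

The restriction of $g_i$ to $E_i$ is determined by the images of at most $d+1$ sample points. By (3), there is thus a set $B\subset[n]$ of bounded size such that each $g_i$ agrees on $E_i$ with an affine map whose coefficients lie in $F_B$.

Take $\alpha,\beta\in\mathcal T$ of classes $i\neq j$. There are at least $w^2n^2/4$ pairs $\{a,b\}$ with $\alpha(a)=\alpha$ and $\alpha(b)=\beta$. For each of them, write $\{a',b'\}=\pi^{-1}\{a,b\}$. For at most $2|B|n$ of these pairs, one of $a,b,a',b'$ lies in $B$. For at most $w^2n^2/8$ of them, $a'$ or $b'$ has a type outside $\mathcal T'$. Since $n$ is large, some pair has neither defect. For that pair, (G) turns the equality $\|q_a-q_b\|^2=\Delta_{a'b'}$ into the identity
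$$\|g_ix_a-g_jx_b\|^2=\|x_{a'}-x_{b'}\|^2\qquad\text{for all }(x_c)\in\prod_{c\notin B}V_{\alpha(c)} .$$

Fix one point in each $V_\gamma$, $\gamma\in\mathcal T'$, and substitute it for any of $x_{a'},x_{b'}$ whose index is not $a$ or $b$. Each of $x_{a'},x_{b'}$ is now $x_a$, $x_b$ or one of these fixed points. So the restriction of $H_{ij}$ to $V_\alpha\times V_\beta$ belongs to a fixed list of at most $(|\mathcal T'|+2)^2$ functions. These restrictions determine $H$, because $H_{ij}$ is affine in each variable. ■

Equal bags have equal sums. Hence
$$\sum_{a<b}H_{i(a)i(b)}(p_a,p_b)=0.\tag{6}$$

**Claim 8:** For each fixed nonzero $H\in\mathcal H$, a sample of $n$ independent points from $\mu$ satisfies (6) with probability $O(n^{-1/2})$.

*Proof:* Given points $\xi_\gamma\in V_\gamma$, one for each type, let $h_{\gamma\gamma'}$ be the value of the appropriate $H_{ij}$ at $(\xi_\gamma,\xi_{\gamma'})$. Note that $h_{\gamma\gamma}=0$. Since $H\neq0$, we can fix these points so that $h_{\alpha\beta}\neq0$ for some types $\alpha\ne\beta$.

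Conditionally on the types, (6) has probability zero unless it holds identically on $\prod_aV_{\alpha(a)}$. In that case, substituting $\xi_{\alpha(a)}$ for $p_a$ gives
$$\sum_{\gamma<\gamma'}h_{\gamma\gamma'}N_\gamma N_{\gamma'}=0,\tag{7}$$
where $N_\gamma$ is the number of points of type $\gamma$. It is thus enough to bound the probability of (7).

Condition on all the $N_\gamma$ with $\gamma\ne\alpha,\beta$. This fixes $N=N_\alpha+N_\beta$, and $N_\alpha$ is binomial with parameters $N$ and $w_\alpha/(w_\alpha+w_\beta)$. The left side of (7) is a quadratic polynomial in $N_\alpha$ with leading coefficient $-h_{\alpha\beta}\neq0$. It has at most two roots, so the conditional probability of (7) is $O((N+1)^{-1/2})$. Finally, $N\ge(w_\alpha+w_\beta)n/2$ except with exponentially small probability. ■

Now suppose that $n$ is large and $P$ is not reconstructible. Apart from an event of probability zero, either one of the exceptional events of Claims 3 and 7 occurs, or (6) holds for one of the finitely many nonzero $H\in\mathcal H$. By Claim 8, the total probability is $O(n^{-1/2})$. Enlarging the constant takes care of small $n$, and Theorem 2 follows.

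## VI. PROOFS OF THEOREMS 3 AND 4

For Theorem 3, we apply Claims 1 and 2 to the distribution of each point. Property (G), Equations (1) and (3), and Claim 4 use only independence, so they remain valid.

*Proof of Theorem 3(a):* Fix $a$ and put $F'=F_{[n]\setminus\{a\}}$. If $\Delta_{ab}\in F'$ for some $b\neq a$, then (G) shows that $V_{\alpha(a)}$ lies on a circle centered at $p_b$. An infinite set lies on at most one circle, and $p_b$ is almost surely not its center. So the entries of the bag which lie outside $F'$ are exactly the $n-1$ entries $\Delta_{ab}$.

Let $Q$ have the same bag as $P$. Join $k$ and $l$ when $\|q_k-q_l\|^2\in F'$. This graph has exactly $n-1$ missing edges. Take a largest clique, of size $c\le n-1$.

No vertex outside the clique is joined to two of its vertices. Otherwise, move one of these two points to the origin and the other to the first axis. The outside point and all the points of the clique then have coordinates in $F'$, so the clique can be enlarged. It follows that
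$$(n-c)(c-1)\le n-1 .$$
For $3\le c\le n-2$, the left side is at least $2(n-3)>n-1$. If $c\le2$, then Mantel's theorem bounds the number of edges by $n^2/4<\binom{n-1}2$. Hence $c=n-1$.

Thus $\pi$ maps the pairs containing $a$ onto the pairs containing some index $\tau(a)$. The map $\tau$ is injective, and $\pi\{a,b\}=\{\tau(a),\tau(b)\}$. So $Q$ is congruent to a relabeling of $P$. ■

*Proof of Theorem 3(b):* Here $\vec V_\alpha=\mathbb R^d$ for every type. So (2) holds for all pairs, and we may use a single class. Almost surely, any $d+1$ of the points are affinely independent. The bound on $n$ gives
$$n-R\ge16(d+1)^3>L(d+1)+1 .$$
The proof of Claim 5 therefore applies up to (5), and the polynomial (5) vanishes at more than $Ld$ sample points. One of its affine factors vanishes at $d+1$ of them, and so it vanishes identically. This replaces the use of Claim 3. We conclude that one rigid motion maps all $n$ points of $P$ into $Q$. ■

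*Proof of Theorem 4(a):* By Menger's theorem [11], positive numbers assigned to the pairs of $[n]$ are the squared distances of a point-set in $\mathbb R^d$ if and only if this is so on every subset of at most $d+3$ indices. On such a subset, the condition is that all the principal minors of the associated Gram matrix are nonnegative, and that those of order greater than $d$ vanish.

Substitute entries of the bag of $P$ into one of these minors in any way. The result is $f(p_{a_1},\dots,p_{a_M})$, where $M=(d+2)(d+3)$, the indices are distinct, and $f$ belongs to a finite list of polynomials depending only on $d$.

The volume of $\{x\in X^M:0<|f(x)|<\eta\}$ tends to zero with $\eta$. By the theorem of Comte, Lion and Rolin [12] on volumes in subanalytic families, it is a polynomial in subanalytic functions of $\eta$ and their logarithms. It is therefore $O(\eta^{c})$ for some $c>0$. Take $\eta=n^{-(M+1)/c}$. By a union bound, with probability $1-O(1/n)$, every minor obtained from the bag is either zero or at least $\eta$ in absolute value.

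Let $\kappa>(M+1)/c$, and let $Q$ be as in the statement. Replace each squared distance of $Q$ by the matching entry of the bag of $P$. Since $X$ is bounded, each minor changes by $O(\delta)$, which is less than $\eta$ for large $n$. So zero minors remain zero and nonnegative minors remain nonnegative. The new numbers are thus the squared distances of a point-set $Q^*$ in $\mathbb R^d$ with exactly the bag of $P$. By Theorem 2, we may assume that $P$ is reconstructible. The relabeling which makes $Q^*$ congruent to $P$ then has the required property. ■

*Proof of Theorem 4(b):* We adapt the trilateration method used for generic point-sets in [13], [14]. Up to a set of volume zero, $X$ is a finite union of connected analytic manifolds of dimension $k$. Each has an irreducible Zariski closure, whose proper algebraic subsets meet the manifold in volume zero. So finitely many types suffice in Claim 1. Except with exponentially small probability, we can designate $3d+4$ sample points of each type as *anchors*. Almost surely, the anchors of type $\alpha$ span the affine hull of $V_\alpha$.

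The algorithm tries all $n^{O(1)}$ assignments of entries of the bag to the pairs of anchors, and places the anchors in $\mathbb R^d$ whenever this is possible. For each type, it lists the points $x$ in the affine hull of the anchors of that type whose squared distances to these anchors all occur in the bag and are not all equal. Such an $x$ is determined by at most $d+1$ of these distances, so there are $n^{O(1)}$ candidates to test. The algorithm returns the anchors and the listed points if together they have the given bag.

Consider the correct assignment. By (2), every sample point other than an anchor is listed under its own type. Conversely, let $x$ be listed under type $\alpha$. Its coordinates lie in some $F_B$ with $|B|\le3(d+1)$, so there is an anchor $p_s$ of type $\alpha$ with $s\notin B$. Write $\|x-p_s\|^2=\Delta_{ab}$.

If $s\notin\{a,b\}$, then (G) shows that $x$ is equidistant from all the points of $V_\alpha$, which was excluded. So we may take $b=s$. By (G), the affine function $y\mapsto\|x-y\|^2-\|p_a-y\|^2$ vanishes on $V_\alpha$, and hence on its affine hull. Taking $y=x$ gives $x=p_a$.

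The correct assignment thus produces $P$. By Theorem 2, with probability $1-O(n^{-1/2})$, any point-set which the algorithm returns is congruent to a relabeling of $P$. ■
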